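# A classification of smooth independence properties of the Matsumoto–Yor type on cones in Carnot groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koudou and Vallois asked for which decreasing bijections $f$ of $(0,\infty)$, and which independent $X$ and $Y$, the variables $f(X+Y)$ and $f(X)-f(X+Y)$ are independent. We replace the half-line by an unknown cone $S$, meaning a proper, open, dilation-invariant subsemigroup of a Carnot group. This includes all proper open convex cones of $\mathbb R^n$. We assume that $f$ is a $C^2$ diffeomorphism and that $Y$ has a density. We prove that a solution exists if and only if $S$ is a product of symmetric cones, of Lusztig's totally positive semigroups, and of the orthogonal and exceptional positive semigroups of Guichard and Wienhard. If $S$ has no half-line factor, then, up to an automorphism, $f$ is a generalized inversion and $X$ and $Y$ follow explicit generalized inverse Gaussian and gamma laws on $S$. The convolution relations for generalized inverse Gaussian and Kummer laws extend to all the cones of the list.

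## 1. Introduction

Write $\operatorname{GIG}(\lambda,a,b)$ and $\gamma(\lambda,a)$ for the generalized inverse Gaussian and gamma laws on $(0,\infty)$, with densities proportional to
$$x^{\lambda-1}e^{-ax-b/x}\qquad\text{and}\qquad x^{\lambda-1}e^{-ax}.$$
Three groups of results connect them with the map $x\mapsto 1/x$.

**(1)** If $X\sim\operatorname{GIG}(-\lambda,a,b)$ and $Y\sim\gamma(\lambda,a)$ are independent, then so are $1/(X+Y)$ and $1/X-1/(X+Y)$. This is the *Matsumoto–Yor property* [16]. Letac and Wesołowski [14] showed that no other non-Dirac laws have it. It refines the relation
$$\operatorname{GIG}(-\lambda,a,b)*\gamma(\lambda,a)=\operatorname{GIG}(\lambda,a,b)\tag{1.1}$$
of Barndorff-Nielsen and Halgreen [1].

**(2)** The property also holds for positive definite matrices [14] and on all symmetric cones. There, Kołodziejek [10] proved the converse for positive continuous densities. Deformations of it by Yang–Baxter maps are studied in [13, 18].

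**(3)** Koudou and Vallois [11] replaced $1/x$ by an unknown decreasing bijection of $(0,\infty)$, and called the solutions Letac–Wesołowski–Matsumoto–Yor (LWMY) functions. Under regularity assumptions they found four classes, and an analog of (1.1) for Kummer laws. The case of an exponential $Y$ has to be set aside; see Remark 2.4.

In (2) the cone and its inversion are given in advance. In (3) the function is unknown, but the cone is the half-line. We let both be unknown, and we do not require the addition to be commutative. We thus look for the quadruplets $(S,f,\mu_X,\mu_Y)$ such that:

(a) $S$ is a cone in a Carnot group (Definition 2.1);

(b) $f:S\to S$ is a bijection which reverses the order of $S$;

(c) for independent $X\sim\mu_X$ and $Y\sim\mu_Y$, the variables $U=f(XY)$ and $V=f(XY)^{-1}f(X)$ are independent.

We suppose throughout that $f$ is a $C^2$ diffeomorphism and that $\mu_Y$ has a density.

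Cones in Carnot groups depend on arbitrary convex bodies and arbitrary stratified Lie algebras. Nevertheless, only four families of irreducible cones admit a solution (Theorem 2.3). They are exactly the positive semigroups which Guichard and Wienhard [7] introduced for higher Teichmüller theory. If $S$ has no half-line factor, then $f$ is unique up to an automorphism, so that only the first of the four classes of [11] survives. In that case we also find all the laws (Theorem 2.6). As by-products, (1.1) and its Kummer analog hold on all the cones of the list (Theorem 2.7).

The closest earlier results are the following.

- Walsh [20] proved, with no smoothness assumption, that a finite-dimensional proper convex cone with an order-reversing bijection is symmetric. Theorem 2.3(1) is a noncommutative counterpart for smooth maps.
- Guichard and Wienhard characterized their semigroups inside a given simple Lie group ([7], Theorem 1.2). Here no such group is given, and the main step is to construct it from $f$. We use Tanaka's theory [19], as Cowling and Ottazzi [5] did for conformal maps of Carnot groups.
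- On Lusztig's semigroups [15], our inversion is a form of the twist map of Berenstein, Fomin and Zelevinsky [2]. Its invariant measure is described in [12]. The corresponding gamma laws and Whittaker integrands occur in Chhaibi's work on Brownian motion [3, 4].

To our knowledge, the characterization of the laws by independence is new for all the noncommutative cones. On symmetric cones of rank at least two it weakens the density assumptions of [10]. We do not know whether the smoothness of $f$ can be dropped, and we do not treat singular laws of $Y$.

Section 2 contains the statements. The cones and the functions are determined in Section 3, and the laws in Section 4. Two technical proofs are given in the Appendix.

## 2. Main results

A *Carnot group* is a simply connected Lie group $N$ whose Lie algebra is decomposed as $\mathfrak n=\mathfrak n_1\oplus\dots\oplus\mathfrak n_m$, with $[\mathfrak n_1,\mathfrak n_j]=\mathfrak n_{j+1}$ and $\mathfrak n_{m+1}=0$. We write $e$ for the unit, $dx$ for Haar measure, and $\delta_t$ for the dilation which multiplies $\mathfrak n_j$ by $t^j$. Isomorphisms are required to commute with the dilations. The homomorphism $\pi:N\to\mathfrak n_1$ takes the first component of $\log x$. For $a\in\mathfrak n_1^*$ we put $a(x)=a(\pi(x))$.

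**Definition 2.1.**

(1) A *cone* in $N$ is a nonempty open set $S$ such that $SS\subset S$, $\delta_tS=S$ for all $t>0$, and which is proper: some $a_0\in\mathfrak n_1^*$ is positive on $\overline S\setminus\{e\}$. We put
$$C=\pi(\overline S),\qquad C^+=\{a\in\mathfrak n_1^*:\ a>0\text{ on }C\setminus\{0\}\}.$$

(2) Write $x<y$ if $x^{-1}y\in S$. A bijection $f:S\to S$ is *decreasing* if $x<y\iff f(y)<f(x)$. It is *smooth* if it is a $C^2$ diffeomorphism. For decreasing $f$, the map
$$T_f(x,y)=\bigl(f(xy),\,f(xy)^{-1}f(x)\bigr)$$
is a bijection of $S^2$, with inverse $T_{f^{-1}}$.

(3) A decreasing bijection $f$ is an *LWMY function* if $T_f(X,Y)$ has independent components for some independent $S$-valued $X$ and $Y$, where $Y$ has a density.

When $m=1$, the cones are the proper open convex cones.

### 2.1. The cones and the functions

Let $\mathfrak g=\bigoplus_{k\in\mathbb Z}\mathfrak g_k$ be a graded real semisimple Lie algebra. Suppose that $\mathfrak g_1$ generates $\mathfrak n=\bigoplus_{k>0}\mathfrak g_k$ and that $\mathfrak g_0$ contains no nonzero ideal. Then $\mathfrak n$ and $\mathfrak n^-=\bigoplus_{k<0}\mathfrak g_k$ generate $\mathfrak g$. We use the following standard notation.

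- $H\in\mathfrak g_0$ acts on $\mathfrak g_k$ by $k$, and $\theta$ is a Cartan involution with $\theta H=-H$.
- $\mathfrak a$ is the $(-1)$-eigenspace of $\theta$ in the centre of $\mathfrak g_0$.
- $\mathfrak u_\beta$ is the weight space of $\beta\in\mathfrak a^*$, and $d_\beta=\dim\mathfrak u_\beta$. The weights of $\mathfrak g_1$ form a basis $\Theta$ of $\mathfrak a^*$. We put $2\rho=\sum d_\beta\beta$, summed over the weights of $\mathfrak n$.
- $G$ is the adjoint group, $N=\exp\mathfrak n$ and $N^-=\exp\mathfrak n^-$. The subgroup $L$ is the centralizer of $H$, equivalently of $\mathfrak a$, and $L^\circ$ is its identity component.
- For $\lambda\in\mathfrak a^*$, the map $\ell\mapsto\ell^\lambda$ is the positive character of $L$ whose differential on $\mathfrak a$ is $\lambda$.

**Definition 2.2** ([7]). Suppose that each $\mathfrak u_\alpha$, $\alpha\in\Theta$, contains a nonzero, closed, pointed, $L^\circ$-invariant convex cone $C_\alpha$. The interior $S$ of the subsemigroup of $N$ generated by the sets $\exp C_\alpha$ is called a *positive cone*.

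By [7], Theorem 1.1, the positive cones are the products of the following irreducible ones:

- the irreducible symmetric cones, including $(0,\infty)$;
- the totally positive parts of the maximal unipotent subgroups of split simple groups;
- a cone for each $\mathfrak{so}(p,q)$, $3\le p<q$, where the $C_\alpha$ are $p-2$ half-lines and a Lorentz cone of dimension $q-p+2$;
- four cones for real forms of $F_4,E_6,E_7,E_8$, where the $C_\alpha$ are a half-line and the cone of nonnegative Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, respectively.

We use the following further results of [7] (Sections 3, 5, 6 and 8, and Theorems 1.3 and 1.4).

**(P1)** Each $\mathfrak u_\alpha$ is abelian and irreducible under $L^\circ$. The interior $\Omega_\alpha$ of $C_\alpha$ is an irreducible symmetric cone, on which $L^\circ$ is transitive. In each simple factor of $\mathfrak g$, at most one $\alpha\in\Theta$ has $d_\alpha>1$.

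**(P2)** For the Killing form, $\Theta$ is a base of a root system. We denote by $\beta^\vee\in\mathfrak a$ and $s_\beta$ the coroots and reflections, and we fix a reduced expression $s_{\alpha_1}\cdots s_{\alpha_n}$ of the longest element of the Weyl group.

**(P3)** The map $(z_1,\dots,z_n)\mapsto\exp z_1\cdots\exp z_n$ sends $\prod_j C_{\alpha_j}$ onto $\overline S$, and is a homeomorphism from $\prod_j\Omega_{\alpha_j}$ onto $S$.

**(P4)** Some $w\in G$ commuting with $\theta$ satisfies $wH=-H$. The set $S$ is a connected component of the intersection $N^\times$ of $N$ with the open Bruhat cell $N^-LwN^-$.

By (P3), $S$ is a cone in the sense of Definition 2.1, with $C=\bigoplus_\alpha C_\alpha$. Each $x\in N^\times$ factors uniquely and analytically as
$$x=\eta(x)\,\ell(x)\,w\,\eta'(x),\qquad \eta(x),\eta'(x)\in N^-,\quad \ell(x)\in L.\tag{2.1}$$
Let $\sigma$ be the involutive automorphism equal to $(-1)^k\theta$ on $\mathfrak g_k$; it also acts on $G$. We define the *inversion* and the *power functions* by
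$$\iota(x)=\sigma(\eta(x)),\qquad \Delta^\lambda(x)=\ell(x)^\lambda .$$
They do not depend on the choice of $w$. On a symmetric cone they are the Jordan inverse and the powers of the determinant.

**Theorem 2.3.** *Let $S$ be a cone in a Carnot group.*

(1) *The following are equivalent:*

 (i) *$S$ has a smooth LWMY function;*

 (ii) *$S$ has a smooth decreasing bijection;*

 (iii) *$S$ is isomorphic to a positive cone.*

(2) *Let $S$ be a positive cone with no direct factor $(0,\infty)$. Its smooth LWMY functions are exactly the maps $\iota\circ g$, where $g$ is an automorphism of $N$ preserving $S$.*

(3) *Any positive cone is a product $(0,\infty)^k\times S'$, where $S'$ is as in (2) or is absent. Its smooth LWMY functions are exactly the maps*
$$(t_1,\dots,t_k,x)\mapsto\bigl(f_1(t_{i_1}),\dots,f_k(t_{i_k}),\iota(g(x))\bigr),$$
*where $(i_1,\dots,i_k)$ is a permutation, the $f_i$ are smooth decreasing bijections of $(0,\infty)$, and $\iota\circ g$ is as in (2) for $S'$.*

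**Remark 2.4.** The $f_i$ in (3) are arbitrary because an exponential $Y$ gives a solution for every $f$ (Lemma 3.2). On the half-line this solution is contained in Gyotoku [8], Example 15. The argument of [11] divides by $(\log p_Y)''$, so the classification there has to be read with the proviso that $Y$ is not exponential.

### 2.2. The laws

Let $S$ be a positive cone. Let $r_\alpha$ be the rank of $\Omega_\alpha$, and put $|z|=(\det z)^{1/r_\alpha}$ for $z\in\Omega_\alpha$. Recall from [6], Chapter VII, that
$$\int_{\Omega_\alpha}|z|^{k-d_\alpha}e^{-a(z)}\,dz\tag{2.2}$$
is finite if and only if $k>d_\alpha-r_\alpha$ and $a>0$ on $C_\alpha\setminus\{0\}$. It is then a constant multiple of $|a|^{-k}$, the dual cone being identified with $\Omega_\alpha$.

Define
$$\nu(dx)=\Delta^{-\rho}(x)\,dx,\qquad m_{\lambda,a,b}(dx)=\Delta^\lambda(x)\,e^{-a(x)-b(\iota(x))}\,\mathbf 1_S(x)\,\nu(dx).$$
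When these measures are finite, $\operatorname{GIG}(\lambda,a,b)$ and $\gamma(\lambda,a)$ denote the normalizations of $m_{\lambda,a,b}$ and $m_{\lambda,a,0}$. We also put
$$\beta_j=s_{\alpha_1}\cdots s_{\alpha_{j-1}}\alpha_j,\qquad \Lambda=\{\lambda\in\mathfrak a^*:\ \lambda(\alpha^\vee)>d_\alpha-r_\alpha\text{ for all }\alpha\in\Theta\}.$$

**Proposition 2.5.** *In the coordinates of (P3), up to constant factors,*
$$\Delta^\lambda=\prod_j|z_j|^{\lambda(\beta_j^\vee)},\qquad \nu=\prod_j|z_j|^{-d_{\alpha_j}}\,dz_j .$$
*The measure $m_{\lambda,a,0}$ is finite if and only if $\lambda\in\Lambda$ and $a\in C^+$. Under $\gamma(\lambda,a)$, the $z_j$ are independent gamma or Wishart variables.*

**Theorem 2.6.** *Let $X$ and $Y$ be independent random variables in a positive cone, and suppose that $Y$ has a density. Put $(U,V)=T_\iota(X,Y)$.*

(1) *$U$ and $V$ are independent if and only if, for some $\lambda\in\Lambda$ and $a,b\in C^+$,*
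$$X\sim\operatorname{GIG}(w\lambda,a,b),\qquad Y\sim\gamma(\lambda,a).$$

(2) *In that case, $U\sim\operatorname{GIG}(w\lambda,b,a)$ and $V\sim\gamma(\lambda,b)$.*

Since $T_{\iota\circ g}(X,Y)=T_\iota(g(X),g(Y))$, Theorems 2.3 and 2.6 give all the solutions of (a)–(c), under our standing assumptions, on cones with no half-line factor.

Fix points $c_\alpha\in\Omega_\alpha$, and let $\pi_\alpha$ be the component of $\pi$ in $\mathfrak u_\alpha$. For $p\in\mathbb R^\Theta$, the *Kummer law* $K(\lambda,p,a)$ is the normalization of
$$\prod_{\alpha}|c_\alpha+\pi_\alpha(\iota(x))|^{-p_\alpha}\,m_{\lambda,a,0}(dx).$$

**Theorem 2.7.** *Let $\lambda\in\Lambda$, $a,b\in C^+$ and $p_\alpha>d_\alpha-r_\alpha$ for all $\alpha$. Write $\lambda-w\lambda=\sum_\alpha\kappa_\alpha\alpha$. Then, for the convolution of $N$,*
$$\operatorname{GIG}(w\lambda,a,b)*\gamma(\lambda,a)=\operatorname{GIG}(\lambda,a,b),\qquad K(w\lambda,p+\kappa,a)*\gamma(\lambda,a)=K(\lambda,p,a).$$

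On the half-line these are (1.1) and the Kummer relation of [11].

**Example 2.8.** Take the upper unitriangular $3\times3$ matrices, with superdiagonal $(x_1,x_2)$ and corner entry $x_3$. Put $x_4=x_1x_2-x_3$. Then
$$S=\{x_1,x_2,x_3,x_4>0\},\qquad \iota(x_1,x_2,x_3)=\Bigl(\frac{x_2}{x_3},\frac{x_1}{x_4},\frac1{x_4}\Bigr).$$
The solutions have six positive parameters:
$$p_Y\propto y_3^{\lambda_1-1}y_4^{\lambda_2-1}e^{-a_1y_1-a_2y_2},\qquad p_X\propto x_3^{-\lambda_2-1}x_4^{-\lambda_1-1}e^{-a_1x_1-a_2x_2-b_1x_2/x_3-b_2x_1/x_4}.$$

## 3. The set of all smooth LWMY functions

We identify tangent spaces of $N$ with $\mathfrak n$ by left translation, so that the differential $Df(x)$ is an endomorphism of $\mathfrak n$. For $x=\exp\sum_j\xi_j$ with $\xi_j\in\mathfrak n_j$, put $\|x\|=\max_j\|\xi_j\|^{1/j}$.

**Lemma 3.1.** *Let $S$ be a cone and $f$ a smooth decreasing bijection of $S$, if there is one.*

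1. *For some constant $c$, $\|x\|\le c\,a_0(x)$ on $\overline S$.*
2. *$S\overline S\cup\overline SS\subset S$. The set $S$ is connected and is the interior of $\overline S$.*
3. *$C$ is a closed pointed convex cone with nonempty interior, and $\exp C\subset\overline S$.*
4. *For $x\in S$, $f(\delta_tx)\to e$ as $t\to\infty$. If $x_n\in S$ tends to a point of $\partial S$, then $\|f(x_n)\|\to\infty$.*
5. *$Df(x)C=-C$ for all $x\in S$.*

*Proof.* Item 1 follows from homogeneity and compactness.

If $x\in\overline S$ and $y\in S$, the neighbourhood $xyS^{-1}$ of $x$ meets $S$. Hence $xy\in S$, and likewise $yx\in S$. If $x$ is interior to $\overline S$, then $xy^{-1}\in\overline S$ for small $y\in S$, so $x\in S$. The path $(\delta_{1-t}x)(\delta_ty)$ joins any two points $x,y$ of $S$. This proves item 2.

Item 3 follows from item 1 and from $(\delta_{1/n}x)^n\to\exp\pi(x)$.

For $x\in S$ and large $t$, all points $k$ of a given bounded set satisfy $k<\delta_tx$, because $(\delta_{1/t}k)^{-1}x\to x$. Thus, for each $y\in S$, eventually $f(\delta_tx)<y$, and so $a_0(f(\delta_tx))\le a_0(y)$. By item 1, $f(\delta_tx)\to e$. Next, let $x_n\to x_\infty$, with $f(x_n)$ bounded along a subsequence. Along it, $f(x_n)<f(z)$ for some $z\in S$. Then $z<x_n$, and $x_\infty\in z\overline S\subset S$. This proves item 4.

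For $z\in C$, the curve $h(t)=f(x\exp tz)^{-1}f(x)$, $t\geq0$, lies in $\overline S$. By item 1, $\|h(t)\|=O(t)$. Therefore $h'(0)=-Df(x)z$ lies in $\mathfrak n_1$ and equals $\lim\pi(h(t))/t\in C$. Applying this also to $f^{-1}$ gives item 5. $\square$

**Lemma 3.2.** *Every smooth decreasing bijection is an LWMY function.*

*Proof.* Let $J_f=|\det Df|$. On $S$, take $p_Y(y)\propto e^{-a_0(y)}$ and $p_X(x)\propto J_f(x)e^{-a_0(x)-a_0(f(x))}$. Both are integrable by Lemma 3.1(1). The Jacobian of $T_f$ is $J_f(x)J_f(xy)$. Hence $(U,V)$ has density proportional to
$$J_{f^{-1}}(u)\,e^{-a_0(f^{-1}(u))-a_0(u)}\cdot e^{-a_0(v)}$$
on $S^2$. $\square$

### 3.1. The inversion of a positive cone

We first recall the $\Theta$-principal $\mathfrak{sl}_2$ of [7], in the normalization we need. Averaging gives $E_\alpha\in\Omega_\alpha$ fixed by the compact group of $\theta$-fixed elements of $L^\circ$. Put $F_\alpha=-\theta E_\alpha$.

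The bracket $[E_\alpha,F_\alpha]$ lies in the $(-1)$-eigenspace of $\theta$ in $\mathfrak g_0$ and commutes with the $(+1)$-eigenspace. By invariance of the Killing form it is central in $\mathfrak g_0$, and is a positive multiple of $\alpha^\vee$. We rescale so that it equals $\alpha^\vee$.

A $\theta$-fixed central element of $\mathfrak g_0$ kills each $E_\alpha$, hence each $\mathfrak u_{\pm\alpha}$, hence $\mathfrak g$. So **the centre of $\mathfrak g_0$ is $\mathfrak a$**.

The Killing dual of $H$ is $\sum_\beta d_\beta\beta(H)\beta$, so $2H=\sum k_\alpha\alpha^\vee$ with all $k_\alpha>0$. Put $E=\sum\sqrt{k_\alpha}E_\alpha$ and $F=-\theta E=\sigma E$. The difference of two distinct elements of $\Theta$ is not a weight, so $(E,2H,F)$ is an $\mathfrak{sl}_2$-triple. We take $w=\exp(-F)\exp(E)\exp(-F)$. A computation in $SL_2$ gives $\sigma(w)=w^{-1}$ and
$$\exp(tE)=\exp(F/t)\exp(2H\log t)\,w\exp(F/t),\qquad t>0.\tag{3.1}$$
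Thus $\exp(tE)\in\overline S\cap N^\times=S$, and $\iota(\exp tE)=\exp(E/t)$.

Put $\mathfrak p=\mathfrak g_0+\mathfrak n$, $\mathfrak q=\mathfrak g_0+\mathfrak n^-$ and $Q=LN^-$.

**Lemma 3.3.** *The map $\iota$ is an analytic decreasing involution of $S$, with Jacobian $\Delta^{-2\rho}$. If $(u,v)=T_\iota(x,y)$, then*
$$\Delta^\lambda(\iota(x))=\Delta^{w\lambda}(x),\qquad \Delta^\lambda(v)=\Delta^{w\lambda}(x)\,\Delta^\lambda(y)\,\Delta^{-\lambda}(xy).\tag{3.2}$$

*Proof.* Both $\sigma$ and $w$ exchange $N$ and $N^-$. On $\mathfrak a$ we have $\sigma=-1$ and $w^2=1$. Solving (2.1) for $\eta(x)$ and applying $\sigma$ gives
$$\iota(x)\in\sigma(x)\cdot w\sigma(\ell(x))^{-1}w^{-1}\cdot wN^- .$$
Hence $\iota(x)\in N^\times$, $\iota(\iota(x))=x$, and the first identity holds. Since $\iota$ fixes $\exp E$, it preserves the component $S$.

Let $x,y\in S$. Applying (2.1) to $x$, $y$ and $xy$, we get
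$$\eta(xy)^{-1}\eta(x)\in N\,\ell(xy)\ell(y)^{-1}w^{-1}\ell(x)^{-1}N .$$
Applying $\sigma$ shows that $v\in N^\times$ and $\ell(v)=\sigma\bigl(\ell(xy)\ell(y)^{-1}\bigr)\ell(\iota(x))$. This gives the second identity. Now $S^2$ is connected, and $v=\exp(E/2)\in S$ when $x=y=\exp E$. So $v\in S$ always, and the involution $\iota$ is decreasing.

Finally, $xQ=\eta(x)wQ$. Hence the differential of $\eta$ at $x$ is the map $\mathfrak g/\mathfrak q\to\mathfrak g/\mathfrak p$ induced by $\ell(x)w\eta'(x)$. Here $\eta'(x)$ is unipotent, and $\ell(x)$ has determinant $\pm\ell(x)^{-2\rho}$ on $\mathfrak n^-$. The maps $w$ and $\sigma$ are isometries for the scalar product defined by $\theta$. $\square$

### 3.2. Construction of the semisimple Lie algebra

Let $S$ again be an arbitrary cone. A $C^1$ vector field on an open subset of $N$ is *causal* if its local flow preserves the left-invariant field of cones $C$. View the field as a function $\xi=\sum\xi_j$ with values in $\mathfrak n$, and let $\tilde z$ denote the left-invariant derivative along $z$. The differential of the flow is generated by $z\mapsto\tilde z\xi+[z,\xi]$, with the pointwise bracket. So $\xi$ is causal if and only if, at every point,
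$$(z\mapsto\tilde z\xi_1)\in\mathfrak{aut}(C),\qquad \tilde z\xi_{j+1}=-[z,\xi_j]\qquad(z\in\mathfrak n_1,\ j\ge1).\tag{3.3}$$
Here $\mathfrak{aut}(C)$ is the Lie algebra of the linear automorphism group of $C$.

Let $\mathfrak g$ now be the Lie algebra of polynomial causal fields on $N$, with the opposite of the usual bracket. It contains $\mathfrak n$ as the right-invariant fields, and left translation by $\exp z$ acts on it by $e^{\operatorname{ad}z}$. It also contains the generator $H$ of the dilations. Hence it is graded: $\xi\in\mathfrak g_k$ if each $\xi_j$ is homogeneous of degree $j-k$.

If $\xi\in\mathfrak g_k$, $k>0$, vanishes at $e$, then $\xi_j=0$ for $j\le k$, and (3.3) gives $\xi=0$ by induction on $j$. Therefore $\mathfrak g_k=\mathfrak n_k$ for $k>0$. The fields vanishing at $e$ form $\mathfrak q=\bigoplus_{k\le0}\mathfrak g_k$.

Call a ray $\mathbb R_+z\subset C$ *detached* if $z$ is central in $\mathfrak n$ and $C=\mathbb R_+z+C'$, where $C'$ is a cone lying in a hyperplane that does not contain $z$. The next lemma is proved in the Appendix.

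**Lemma 3.4.** *Suppose that $C$ has no detached ray. Then $\mathfrak g$ is finite-dimensional, and every causal field on a connected open set is the restriction of a unique element of $\mathfrak g$.*

In this situation, by Lemma 3.1(5), a smooth decreasing bijection $f$ induces by push-forward an automorphism $\tau$ of $\mathfrak g$. This leads to the central step.

**Lemma 3.5.** *If $C$ has no detached ray and $S$ has a smooth decreasing bijection $f$, then $\mathfrak g$ is semisimple.*

*Proof.* Otherwise, the last nonzero term $\mathfrak i$ of the derived series of the radical is an abelian ideal stable under $\tau$. Being an ideal, it is graded and stable under left translations.

Let $\xi\in\mathfrak i$ and $z=\xi(e)$. The right-invariant field defined by $z$ is the part of $\xi$ of positive degree. It therefore belongs to $\mathfrak i$ and commutes with $\xi$. It follows that $\xi(\exp tz)=z$ for all $t$, so $\exp tz$ is the integral curve of $\xi$ through $e$. By translation, every integral curve of every field of $\mathfrak i$ has the form $x\exp tz$, $t\in\mathbb R$.

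Choose $\xi\in\mathfrak i$ and $x\in S$ with $z=\xi(x)\ne0$. The curve $x\exp tz$ cannot stay in $S$ for all real $t$. If it did, the affine function $a_0(x\exp tz)$ would be nonnegative, hence constant, and the curve would be bounded by Lemma 3.1(1).

So the curve reaches $\partial S$ in finite time. By Lemma 3.1(4), its image under $f$ goes to infinity in finite time. But this image is an integral curve of $\tau\xi\in\mathfrak i$, a contradiction. $\square$

### 3.3. Proof of Theorem 2.3

Lemmas 3.2 and 3.3 give (iii)$\Rightarrow$(ii)$\Leftrightarrow$(i). They also show that the maps listed in (2) and (3) are LWMY functions. For the converse, let $f$ be a smooth decreasing bijection of a cone $S$.

**Case 1: there is no detached ray.** The algebra $\mathfrak g$ is semisimple by Lemma 3.5. An ideal contained in $\mathfrak g_0$ is a translation-invariant space of fields vanishing at $e$, so it is zero. We are thus in the setting of Section 2.1.

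By (3.3), $\mathfrak g_0$ acts on $\mathfrak g_1$ through $\mathfrak{aut}(C)$, so $C$ is $L^\circ$-invariant. The group $\exp\mathfrak a$ scales the spaces $\mathfrak u_\alpha$ independently. Hence $C=\bigoplus C_\alpha$ with $C_\alpha=C\cap\mathfrak u_\alpha$. These cones define a positive cone $S_+$, and $S_+\subset S$ by Lemma 3.1(2) and (3).

The fields vanishing at $x\in N$ form the subalgebra $x\mathfrak q$. Therefore
$$\tau(x\mathfrak q)=f(x)\mathfrak q,\qquad x\in S.\tag{3.4}$$
Take $x=\exp tE=\delta_t\exp E$ and let $t\to\infty$. By (3.1), $x\mathfrak q=\exp(F/t)\mathfrak p\to\mathfrak p$, while $f(x)\to e$. Thus $\tau\mathfrak p=\mathfrak q$. The same argument for $f^{-1}$ gives $\tau\mathfrak q=\mathfrak p$.

For $x\in S$ we have $f(x)\mathfrak q+\mathfrak p=\mathfrak g$. Applying $\tau^{-1}$ gives $x\mathfrak q+\mathfrak q=\mathfrak g$. This means that $QxQ$ is open, that is, $x\in N^\times$. Since $S$ is connected and contains the component $S_+$ of $N^\times$, we get $S=S_+$.

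The automorphism $\tau$ preserves $\mathfrak g_0=\mathfrak p\cap\mathfrak q$ and exchanges the nilradicals $\mathfrak n$ and $\mathfrak n^-$. The elements $\tau H$ and $-H$ commute and are diagonalizable. They act in the same way on the quotients of the lower central series of both nilradicals, so they are equal. Hence $g=\sigma\tau$ preserves the grading and defines an automorphism of $N$.

By (2.1), $\iota(y)\mathfrak q=\sigma(y\mathfrak q)$ for $y\in S$. Then (3.4) gives $\iota(f(x))\mathfrak q=g(x)\mathfrak q$, so $f=\iota\circ g$. This applies in particular to the inversion coming from any other presentation of $S$ as a positive cone. The family of maps $\iota\circ g$ is therefore independent of the presentation.

**Case 2: there are detached rays.** Each of them is an extreme ray of $C$ lying outside the span of the other extreme rays. Let $k$ be their number, and let $\mathfrak n_1'$ be the span of the remaining extreme rays. Then
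$$N=\mathbb R^k\times N',\qquad C=\mathbb R_+^k\times C',$$
where $N'$ has first layer $\mathfrak n_1'$ and $C'$ has no detached ray.

The map $-Df(x)$ preserves $C$. It also preserves $\{z\in\mathfrak n_1:[z,\mathfrak n_1]=0\}$, because this is the kernel of the bracket of fields tangent to $\mathfrak n_1$, taken modulo $\mathfrak n_1$. So it permutes the detached rays, by a permutation independent of $x$, and it preserves $\mathfrak n_1'$.

Write $f=(f^1,f^2)$ and use coordinates $(t,x)\in\mathbb R^k\times N'$. Then $f^2$ is locally independent of $t$. Since $\mathfrak n_1'$ generates the Lie algebra of $N'$, the component $f^1$ is locally independent of $x$.

It remains to show that $S$ itself splits. The open sections $S_t=\{x:(t,x)\in S\}$ increase with $t\in(0,\infty)^k$, and their union $S'$ is connected. Fix $v\in S'$. As $T_f$ is onto, there are $(t,x),(h,y)\in S$ with $f^2(t+h,xy)^{-1}f^2(t,x)=v$. This remains true when $t$ is replaced by $t_n=t+nh$. Hence
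$$(\varepsilon_n,v)\in S,\qquad\text{where }\ \varepsilon_n=f^1(t_n,x)-f^1(t_{n+1},xy).$$
A path from $x$ to $xy$ in $S'$ lies in $S_{t_n}$ for large $n$. For such $n$ we have $\varepsilon_n=f^1(t_n,x)-f^1(t_{n+1},x)$. Since $\varepsilon_n$ and $f^1$ have positive coordinates, $\varepsilon_n\to0$. So $v$ belongs to every section, and $S=(0,\infty)^k\times S'$.

It follows that $S'$ is a cone, or is trivial, and that $f=f^1\times f^2$. Case 1 applies to $(S',f^2)$, and $f^1$ has the form given in (3). This proves (ii)$\Rightarrow$(iii) and item (3). It also shows that a positive cone with no half-line factor falls under Case 1, which proves item (2). $\square$

## 4. Proofs of Theorems 2.6 and 2.7

### 4.1. The direct statements

The Jacobian of $T_\iota$ is $\Delta^{-2\rho}(x)\Delta^{-2\rho}(xy)$, and $w\rho=-\rho$. By (3.2), $\iota$ preserves $\nu$ and $T_\iota$ preserves $\nu\otimes\nu$. In particular, $\iota$ maps $m_{\lambda,a,b}$ to $m_{w\lambda,b,a}$. By Proposition 2.5, both measures are finite for $\lambda\in\Lambda$ and $a,b\in C^+$.

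Let $(u,v)=T_\iota(x,y)$. From (3.2), $\iota(u)=xy$ and $uv=\iota(x)$, we obtain
$$\Delta^{w\lambda}(x)\Delta^\lambda(y)=\Delta^{w\lambda}(u)\Delta^\lambda(v),\qquad a(x)+a(y)+b(\iota(x))=a(\iota(u))+b(u)+b(v).$$
Thus $T_\iota$ maps $m_{w\lambda,a,b}\otimes m_{\lambda,a,0}$ to $m_{w\lambda,b,a}\otimes m_{\lambda,b,0}$. This proves the "if" part and item (2) of Theorem 2.6.

Taking the law of $xy=\iota(u)$ gives
$$m_{w\lambda,a,b}*m_{\lambda,a,0}=m_{\lambda,b,0}(S)\,m_{\lambda,a,b},\tag{4.1}$$
which is the first relation of Theorem 2.7.

Let $b_\alpha$ be the restriction of $b$ to $\mathfrak u_\alpha$. Since $\lambda-w\lambda=\sum_j\lambda(\beta_j^\vee)\alpha_j$, Proposition 2.5 and (2.2) show that $m_{\lambda,b,0}(S)$ is proportional to $\prod_\alpha|b_\alpha|^{-\kappa_\alpha}$. Integrate (4.1) over $b\in C^+$ against
$$\prod_\alpha|b_\alpha|^{p_\alpha+\kappa_\alpha-d_\alpha}e^{-b(c_\alpha)}\,db .$$
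By (2.2), this gives the second relation up to normalization. Its right-hand side is a finite measure because $|c_\alpha+z|\ge|c_\alpha|$ for $z\in C_\alpha$. Hence so is its left-hand side. $\square$

### 4.2. The converse

Suppose that $U$ and $V$ are independent.

**Step 1: the functional equation.** For fixed $x$, both $y\mapsto u$ and $y\mapsto v$ are diffeomorphisms onto open sets. So $U$ and $V$ have densities, and therefore so have $(U,V)$ and $(X,Y)$. Since $T_\iota$ is an involution, the two pairs now play symmetric roles.

Put $A=(p_U*p_V)\circ\iota$ and $B=p_X*p_Y$. These functions are lower semicontinuous, being increasing limits of continuous ones. Consider the connected open set $\mathcal D=\{(s,t):e<s<t\}$, with the submersions $y=s^{-1}t$ and $v=\iota(t)^{-1}\iota(s)$. Computing the density of $(X,XY)$ in two ways gives
$$A(s)\,p_Y(y)=B(t)\,p_V(v)\qquad\text{a.e. on }\mathcal D.\tag{4.2}$$

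Through the embedding $N\subset G/Q$, the algebra $\mathfrak g$ acts diagonally on $\mathcal D$ by vector fields. Since $(sQ,tQ)=s\eta(y)\,(Q,wQ)$, the isotropy algebra of $(s,t)$ is $s\eta(y)\mathfrak g_0$. By a dimension count, $\mathfrak g$ spans every tangent space of $\mathcal D$.

Now $y$ is invariant under $\mathfrak n$, and $v=\sigma(\eta(t)^{-1}\eta(s))$ is invariant under $\mathfrak n^-$. These two algebras generate $\mathfrak g$. So any distribution or current which is invariant under both is $\mathfrak g$-invariant.

**Step 2: the densities are positive.** On the open part of $\mathcal D$ where $A(s)>0$ and $B(t)>0$, equation (4.2) gives $\mathbf 1_{\{p_Y(y)>0\}}=\mathbf 1_{\{p_V(v)>0\}}$ a.e. This function is $\mathfrak g$-invariant, hence a.e. locally constant there.

Let $y_0\in S$ lie in the support of $Y$, and let $A(s)>0$. Then $p_X>0$ a.e. near $s$, so $B(sy_0)>0$. It follows that $p_Y>0$ a.e. near $y_0$. Thus the support of $Y$ is open and closed in $S$, and $p_Y>0$ a.e. on $S$. The same holds for $p_V$.

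Equation (4.2) now gives $\mathbf 1_{\{A(s)>0\}}=\mathbf 1_{\{B(t)>0\}}$ a.e. on $\mathcal D$. By connectedness, both sides equal $1$. With $\phi=\log p_Y$ and $\psi=\log p_V$, we obtain
$$\phi(y)=\psi(v)-\log A(s)+\log B(sy)\qquad\text{a.e.}\tag{4.3}$$

**Step 3: $\phi$ and $\psi$ are locally bounded.** We use a standard device for functional equations (see [9]). Fix $y_0\in S$. The equality
$$\mathfrak n+\mathfrak n^-+s\eta(y_0)\mathfrak g_0=\mathfrak g$$
holds for $s=e$, hence for some $s_0\in S$. So $\mathfrak n+\mathfrak n^-$ spans the tangent space of $\mathcal D$ at $(s_0,s_0y_0)$. Consequently, for $y=y_0$, the map $s\mapsto v$ is a local diffeomorphism at $s_0$.

Choose small compact neighbourhoods $K_1$ of $s_0$ and $K_2$ of $y_0$. For $y\in K_2$, the three maps $s\mapsto v$, $s\mapsto s$ and $s\mapsto sy$ are injective on $K_1$. They have Jacobians bounded below and values in a fixed compact subset of $S$. So, for $M$ large and uniformly in $y\in K_2$, the three terms on the right of (4.3) are bounded by $M$ in absolute value on a subset of $K_1$ of positive measure. Hence $|\phi|\le3M$ a.e. on $K_2$. By symmetry, $\psi$ is also locally essentially bounded.

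**Step 4: an invariant form.** We may now differentiate (4.3) in the sense of distributions:
$$\omega:=d_sd_t\,\phi(y)=d_sd_t\,\psi(v).$$
The 2-form $\omega$ is closed, and it is $\mathfrak g$-invariant by Step 1. Invariance expresses all first derivatives of its coefficients linearly in terms of these coefficients. So $\omega$ is smooth and is determined by its value at one point.

At that point, $(\xi,\xi')\mapsto\omega(\xi,\xi')$ is a 2-cocycle of $\mathfrak g$. By Whitehead's lemma it equals $\langle Z,[\xi,\xi']\rangle$ for a unique $Z\in\mathfrak g$, where $\langle\cdot,\cdot\rangle$ is the Killing form. The cocycle vanishes when $\xi$ lies in the isotropy algebra, so $Z$ centralizes this conjugate of $\mathfrak g_0$. The centralizer of $\mathfrak g_0$ is its centre $\mathfrak a$. Thus the closed invariant 2-forms on $\mathcal D$ form a space of dimension at most $\dim\mathfrak a$.

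By (3.2), the forms $\omega_\mu=d_sd_t\log\Delta^\mu(y)$, $\mu\in\mathfrak a^*$, belong to this space.

Suppose that a distribution $\chi$ on $S$ satisfies $d_sd_t\chi(s^{-1}t)=0$. Then $\tilde z\chi$ is a constant $-a(z)$ for each $z\in\mathfrak n$, and $a$ vanishes on brackets. So $\chi=\text{const}-a$ with $a\in\mathfrak n_1^*$. By Proposition 2.5, $\log\Delta^\mu$ has this form only for $\mu=0$. Hence $\mu\mapsto\omega_\mu$ is injective, and therefore onto the space of closed invariant 2-forms.

Write $\omega=\omega_{\lambda-\rho}$ and take $\chi=\phi-\log\Delta^{\lambda-\rho}$. We get $p_Y\propto\Delta^{\lambda-\rho}e^{-a}$. By Proposition 2.5, $\lambda\in\Lambda$, $a\in C^+$ and $Y\sim\gamma(\lambda,a)$. By symmetry, $V\sim\gamma(\lambda',b)$ with $b\in C^+$. Then (3.2) gives $\omega=\omega_{\lambda'-\rho}$, so $\lambda'=\lambda$.

Finally, let $A_0$ and $B_0$ correspond to the solution of Section 4.1 with parameters $\lambda,a,b$. By (4.2), $(A/A_0)(s)=(B/B_0)(t)$ a.e. on $\mathcal D$. Both ratios are therefore constant, and $X\sim\operatorname{GIG}(w\lambda,a,b)$. $\square$

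## Appendix

### Proof of Lemma 3.4

Step 1 uses the convexity of $C$. Steps 2 and 3 follow Tanaka's finiteness criterion [19]; see also [17]. Put
$$\mathfrak h=\{R\in\mathfrak{aut}(C):\ [Rz,z']+[z,Rz']=0\text{ for all }z,z'\in\mathfrak n_1\}.$$

**Step 1: $\mathfrak h\otimes\mathbb C$ has no element of rank one.** Let $\Phi(y)=\log\int_{C^+}e^{-a(y)}da$ on the interior of $C$. Its Hessian is positive definite, and $d\Phi(y)Ry=-\operatorname{tr}R$ for $R\in\mathfrak{aut}(C)$ ([6], Section I.3).

Suppose that $R=l(\cdot)z$ is a nonzero element of $\mathfrak h\otimes\mathbb C$. Wherever $l\neq0$ we have $\partial_z\Phi=-l(z)/l$, and so
$$0<\partial_{\bar z}\partial_z\Phi=l(z)l(\bar z)/l^2 .$$
Thus $l(z)\ne0$, and $l^2$ has constant argument. After rescaling, $l$ is real and $l(z)=1$. Then $\partial_{\operatorname{Im}z}\Phi=0$, so $z$ is real.

Now $R$ is a real projection, and $e^{tR}=e^tR+(1-R)$ preserves $C$ for all $t$. Hence $C=RC+(1-R)C$. The definition of $\mathfrak h$ gives $[z,\ker l]=0$, so $z$ is central. Thus $RC$ is a detached ray, which is excluded.

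**Step 2: the centralizer of $[\mathfrak n,\mathfrak n]$ in $\mathfrak g$ is finite-dimensional.** A field $\xi$ in this centralizer is a function of $\pi(x)$. By (3.3), it is determined by $\xi_1$ and $\xi(e)$. Symmetry of the second derivatives of $\xi_2$ shows that $d\xi_1$ takes its values in $\mathfrak h$.

We now apply the classical rank-one criterion ([17], Section 2). It states that, if $\mathfrak h\otimes\mathbb C$ has no element of rank one, then the polynomial maps with differential in $\mathfrak h$ have bounded degree.

**Step 3: $\mathfrak g$ is finite-dimensional.** Let $z_1,\dots,z_p$ be a homogeneous basis of $[\mathfrak n,\mathfrak n]$, listed by nonincreasing degree. Let $M_i$ be the centralizer of $z_1,\dots,z_i$ in $\mathfrak g$. It is a graded $\mathfrak n$-module, with $M_0=\mathfrak g$ and $\dim M_p<\infty$.

Suppose that $\dim M_i<\infty$, and let $M$ be the graded dual of $M_{i-1}$. On $M$, the action of $z=z_i$ commutes with that of $\mathfrak n$. The degrees of $M$ are bounded below, and $M/zM=M_i^*$ is finite-dimensional. So $M$ is a finitely generated $\mathbb R[z]$-module.

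On the finite-dimensional $\mathfrak n$-module $M/(z-1)M$, the element $z$ acts as the identity. It also has trace zero, because it lies in $[\mathfrak n,\mathfrak n]$. This quotient is therefore zero. So $M$ is a torsion module, and $\dim M_{i-1}<\infty$. The claim follows by descending induction.

**Step 4: causal fields are polynomial.** The system (3.3) is linear and invariant under translations and dilations. Hence the Taylor series of a $C^\infty$ causal field at any point is that of an element of $\mathfrak g$. All its derivatives of some fixed order then vanish, so it is polynomial.

A $C^1$ causal field $\xi$ is locally a limit of $C^\infty$ causal fields $\int\xi(yx)\varphi(y)\,dy$, where $\varphi$ is a mollifier. As $\mathfrak g$ is finite-dimensional, $\xi$ agrees locally with an element of $\mathfrak g$. By connectedness it does so globally. $\square$

### Proof of Proposition 2.5

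For $\alpha\in\Theta$, put $w_\alpha=\exp(-F_\alpha)\exp(E_\alpha)\exp(-F_\alpha)$. This element commutes with $\theta$ and acts on $\mathfrak a$ as $s_\alpha$. So it normalizes $L$ and maps $\mathfrak u_\beta$ isometrically onto $\mathfrak u_{s_\alpha\beta}$. Since $\mathfrak u_\alpha$ is abelian, no other positive weight is proportional to $\alpha$. Hence $s_\alpha$ permutes the other positive weights, and
$$s_\alpha\rho=\rho-d_\alpha\alpha.\tag{A.1}$$

Normalize the determinant by $|E_\alpha|=1$. For $z=\ell E_\alpha$ with $\ell\in L^\circ$, we then have $|z|=\ell^\alpha$. Conjugating the definition of $w_\alpha$ by $\ell$ gives
$$\exp z=\exp(z^-)\,\ell_z\,w_\alpha\exp(z^-),\qquad z^-=\ell F_\alpha,\qquad \ell_z^\lambda=|z|^{\lambda(\alpha^\vee)},\tag{A.2}$$
where $\ell_z=\ell w_\alpha\ell^{-1}w_\alpha^{-1}$. Since $(z,\alpha^\vee,z^-)$ is an $\mathfrak{sl}_2$-triple, the map $z\mapsto z^-$ is well defined and injective. By equivariance, its Jacobian is a nonzero multiple of $|z|^{-2d_\alpha}$.

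We have $N^-=\exp(\mathfrak u_{-\alpha})N_\alpha^-$, where $N_\alpha^-$ corresponds to the other negative weights and is normalized by $\exp\mathfrak u_\alpha$. Using this and (A.2), induction on $j$ gives
$$\exp z_1\cdots\exp z_j\in\exp\zeta_1\cdots\exp\zeta_j\;\ell_j\,w_{\alpha_1}\cdots w_{\alpha_j}N^-,$$
where
$$\ell_j^\lambda=\prod_{i\le j}|z_i|^{\lambda(\beta_i^\vee)},\qquad \zeta_j=\ell_{j-1}w_{\alpha_1}\cdots w_{\alpha_{j-1}}(z_j^-+h_j)\in\mathfrak u_{-\beta_j},$$
and $h_j\in\mathfrak u_{-\alpha_j}$ depends only on $z_1,\dots,z_{j-1}$. The product $w_{\alpha_1}\cdots w_{\alpha_n}$ is an admissible choice of $w$. Taking $j=n$ therefore gives the formula for $\Delta^\lambda$, together with $\eta=\exp\zeta_1\cdots\exp\zeta_n$.

Put $d_j=d_{\alpha_j}=d_{\beta_j}$. The $\beta_j$ are distinct positive weights, and $\sum d_j=\dim N$ by (P3). So they exhaust the positive weights, and $d\eta=\prod d\zeta_j$ is a Haar measure on $N^-$.

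By Lemma 3.3, $\nu$ is proportional to $\Delta^\rho\,d\eta$. The map $(z_j)\mapsto(\zeta_j)$ is triangular, with Jacobian proportional to $\prod_j|z_j|^{-2d_j}\ell_{j-1}^{-d_j\beta_j}$. By (A.1), the exponent of $|z_i|$ in the density of $\nu$ is therefore
$$\Bigl(\rho-\sum_{j\ge i}d_j\beta_j\Bigr)(\beta_i^\vee)=-(s_{\alpha_1}\cdots s_{\alpha_{i-1}}\rho)(\beta_i^\vee)=-\rho(\alpha_i^\vee)=-d_i .$$

Since $a(x)=\sum a(z_j)$, the measure $m_{\lambda,a,0}$ is a product. By (2.2), it is finite exactly when $a\in C^+$ and $\lambda(\beta_j^\vee)>d_j-r_{\alpha_j}$ for all $j$.

Each $\beta_j$ is conjugate to a simple root $\alpha$ occurring in it. Then $d_\alpha=d_j$, and $r_\alpha=r_{\alpha_j}$ by the last assertion of (P1). For $\lambda\in\Lambda$ we have $\lambda(\beta_j^\vee)\ge\lambda(\alpha^\vee)$, so all the conditions hold. Conversely, every simple root is one of the $\beta_j$, so the conditions imply $\lambda\in\Lambda$. $\square$
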